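# FIXED POINTS OF COMPACT-VALUED NONEXPANSIVE MAPPINGS IN SUPERREFLEXIVE BANACH SPACES BY A MODIFIED MANN SCHEME, WITH AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a nonexpansive multivalued self-mapping of a nonempty bounded closed convex subset of a superreflexive Banach space has a fixed point, provided that its values are nonempty and compact. Thus Lim's theorem for uniformly convex spaces survives every equivalent renorming. The values need not be convex, and weakly inward mappings are allowed. In the same setting, we show that the asymptotic radius of a bounded approximate fixed point sequence, defined by lower limits, can be computed on the fixed point set. This identity takes the place of the demiclosedness principle. The proof runs an implicit form of Sow's modified Mann scheme with increasing, rather than decreasing, parameters. As an application, we obtain a common fixed point theorem in these spaces for a commuting pair of nonexpansive mappings, one single-valued and the other with compact convex values.

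**Keywords.** Fixed points; Multivalued nonexpansive mappings; Superreflexive spaces; Modified Mann iteration; Demiclosedness.

## 1. INTRODUCTION

Let $X$ be a real Banach space and let $K\subset X$ be nonempty, closed and convex. We write $\mathcal K(D)$ for the family of nonempty compact subsets of a set $D\subset X$, and $\mathcal{KC}(D)$ for the convex ones among them. A mapping $T:K\to\mathcal K(X)$ is *nonexpansive* if

$$H(Tx,Ty)\le \|x-y\|,\quad \forall x,y\in K,$$

where $H$ is the Pompeiu–Hausdorff metric. It is *weakly inward* if

$$Tx\subset\overline{I_K(x)},\quad \forall x\in K,\qquad\text{where } I_K(x):=\{x+s(z-x):z\in K,\ s\ge1\}.$$

The set $I_K(x)$ is convex and contains $K$, so every mapping $T:K\to\mathcal K(K)$ is weakly inward. We put $F(T):=\{x\in K:x\in Tx\}$. A sequence $\{x_n\}\subset K$ is an *approximate fixed point sequence* if $d(x_n,Tx_n)\to0$.

The space $X$ is *superreflexive* if it has an equivalent uniformly convex norm; see Enflo [10]. Examples are the uniformly smooth spaces, the uniformly nonsquare spaces, and all spaces isomorphic to a Hilbert space or to $L^p$, $1<p<\infty$.

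Fixed points of multivalued nonexpansive mappings were obtained by Markin [17] in Hilbert spaces and by Lami Dozo [13] under Opial's condition. The central theorem of the subject dates from 1974.

**Theorem 1.1** (Lim [14])**.** *Let $K$ be a nonempty bounded closed convex subset of a uniformly convex Banach space. Then every nonexpansive mapping $T:K\to\mathcal K(K)$ has a fixed point.*

For compact *convex* values, Kirk and Massa [12] replaced uniform convexity by compactness of asymptotic centers. Again for convex values, Domínguez Benavides and Lorenzo [7] treated nearly uniformly convex spaces, and Domínguez Benavides and Gavira [5] treated uniformly smooth spaces. Accounts of this theory are given in [6, 24]. The four geometric conditions just named, like Opial's condition, depend on the particular norm. Uniform convexity, near uniform convexity and uniform smoothness imply normal structure, which can fail even in a space isomorphic to $\ell^2$.

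The single-valued theory has gone much further. Maurey proved a fixed point theorem for isometries in superreflexive spaces (see [9]), and uniformly nonsquare spaces were settled in [11]. A recent preprint of OpenAI [19] establishes the fixed point property for single-valued nonexpansive mappings in every reflexive space. These results do not apply directly to multivalued mappings, which may have no continuous selection: consider $re^{i\theta}\mapsto\{\pm re^{i\theta/2}\}$ on the unit disc. Whether the single-valued fixed point property implies the multivalued one is a question that goes back to Reich [20]; see also [6].

On the side of approximation, Sow [22] studied the modified Mann scheme

$$x_{n+1}=\alpha_n(\lambda_nx_n)+(1-\alpha_n)y_n \tag{1.1}$$

on a closed convex cone of a Hilbert space. Here $y_n$ is obtained from $x_n$ by a projection step followed by an averaged step of a multivalued mapping $T$. The proof of strong convergence assumes that a solution exists and that $Tp=\{p\}$ at every solution $p$. It also uses the demiclosedness of $I-T$ at zero, a property that can be lost when the norm is replaced by an equivalent one (Remark 3.4).

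This leads to the following question.

**Question.** Does Theorem 1.1 hold in every superreflexive space, and what can replace demiclosedness there?

We answer the first part affirmatively (Corollary 3.2). The answer to the second part is the radius identity of Theorem 3.1, valid for weakly inward nonexpansive mappings with compact values. As far as we know, the existence statement is new even for convex values in spaces isomorphic to $\ell^2$, and also for uniformly nonsquare spaces. We do not settle the case of general reflexive spaces.

Our tool is the implicit form of (1.1),

$$x_{k+1}\in\alpha_k\big(\lambda x_k+(1-\lambda)u\big)+(1-\alpha_k)Tx_{k+1}, \tag{1.2}$$

with an anchor $u\in K$, which is the origin in (1.1). We run it for finitely many steps with $\alpha_0\ll\alpha_1\ll\cdots\ll1$. In this order the iterates stay almost fixed and move slowly, and each step multiplies the asymptotic radius inherited from the earlier steps by at most $\lambda$. A step may also create new radius, but we bound this by a second difference of the path of iterates. In a superreflexive space, such second differences are small on average at a suitable scale.

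The idea of testing superreflexivity on a configuration of approximate fixed points is due to Maurey (see [9]). We know [19] only through its statement, and we do not use it.

## 2. PRELIMINARIES

We first quote two known results.

**Lemma 2.1** (Ekeland [8])**.** *Let $\psi:K\to[0,\infty)$ be continuous, let $p\in K$ and let $c>0$. Then there is $x\in K$ such that $\psi(x)+c\|x-p\|\le\psi(p)$ and $\psi(x)\le\psi(z)+c\|z-x\|$ for all $z\in K$.*

**Lemma 2.2** (see Xu [23])**.** *Let $|\cdot|$ be a uniformly convex norm and let $\eta>0$. Then there is $\delta>0$ such that*

$$\Delta(a,b):=\tfrac12|a|^2+\tfrac12|b|^2-\big|\tfrac12(a+b)\big|^2\ge\delta$$

*whenever $|a|\le1$, $|b|\le1$ and $|a-b|\ge\eta$.*

For a nonexpansive mapping $T:K\to\mathcal K(X)$, we put

$$\phi(x):=d(x,Tx),\qquad R_\alpha a:=\{z\in K:z\in\alpha a+(1-\alpha)Tz\},$$

where $x,a\in K$ and $\alpha\in(0,1)$. The function $\phi$ is $2$-Lipschitz and vanishes exactly on $F(T)$. The next lemma collects facts about multivalued contractions that go back to Nadler [18], Lim [15, 16] and Saint Raymond [21]. We include a proof.

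**Lemma 2.3.** *Let $X$ be reflexive and let $T:K\to\mathcal K(X)$ be weakly inward and nonexpansive. For all $a,b,x\in K$ and $\alpha\in(0,1)$:*

(i) *$R_\alpha a$ is nonempty and compact;*

(ii) $d(x,R_\alpha a)\le\|x-a\|+\phi(x)/\alpha$;

(iii) $H(R_\alpha a,R_\alpha b)\le\|a-b\|$;

(iv) *$\phi(z)\le\frac{\alpha}{1-\alpha}\|z-a\|$ for every $z\in R_\alpha a$.*

*Proof.* Put $Sx:=\alpha a+(1-\alpha)Tx$ and $\psi(x):=d(x,Sx)$. Then $S$ is weakly inward and Lipschitz with constant $k:=1-\alpha$, and $R_\alpha a=F(S)$. We claim that $F(S)\ne\emptyset$ and

$$d(p,F(S))\le\psi(p)/\alpha,\quad\forall p\in K. \tag{2.1}$$

Let $0<c<\alpha$, and let $x$ be given by Lemma 2.1. Choose $y\in Sx$ with $\|x-y\|=\psi(x)$. Given $\eta>0$, weak inwardness provides $y'\in X$ and $\theta\in(0,1]$ such that $\|y'-y\|\le\eta$ and $z:=x+\theta(y'-x)\in K$. We have

$$\|z-y\|\le(1-\theta)\psi(x)+\theta\eta,\qquad\|z-x\|\le\theta(\psi(x)+\eta),$$

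and $\psi(z)\le\|z-y\|+k\|z-x\|$. Hence

$$\psi(x)\le\psi(z)+c\|z-x\|\le(1-\theta)\psi(x)+\theta\eta+(k+c)\theta(\psi(x)+\eta),$$

which gives $(\alpha-c)\psi(x)\le2\eta$. Since $\eta$ is arbitrary, $x\in F(S)$. Moreover $\|x-p\|\le\psi(p)/c$, and (2.1) follows on letting $c\to\alpha$.

Since $\psi(x)\le\alpha\|x-a\|+\phi(x)$, inequality (2.1) gives (ii). If $x\in R_\alpha b$, then $\psi(x)\le\alpha\|a-b\|$, so (2.1) and symmetry give (iii). If $z=\alpha a+(1-\alpha)y$ with $y\in Tz$, then $(1-\alpha)(z-y)=\alpha(a-z)$, which gives (iv).

It remains to prove compactness. The set $F(S)$ is closed. It is bounded, because $d(z,Sa)\le k\|z-a\|$ for $z\in F(S)$ and $Sa$ is bounded. Let $\{z_n\}\subset F(S)$, let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and put $r(w):=\lim_{\mathcal U}\|z_n-w\|$ for $w\in X$. This function is convex, continuous and coercive, so it attains its minimum over $K$ at some point $v$. By convexity and continuity, $r\ge r(v)$ on $\overline{I_K(v)}$.

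Choose $y_n\in Sv$ with $\|z_n-y_n\|\le k\|z_n-v\|$, and let $y\in Sv$ be the norm limit of $\{y_n\}$ along $\mathcal U$. Then $r(v)\le r(y)\le kr(v)$. Thus $r(v)=0$, and a subsequence of $\{z_n\}$ converges to $v$. □

The following lemma is a discrete form of the approximation of Lipschitz curves by affine ones; compare [2]. Apart from reflexivity, it is the only consequence of superreflexivity that we need.

**Lemma 2.4.** *Let $X$ be superreflexive and let $\varepsilon\in(0,1)$. There is an integer $N=N(\varepsilon)\ge1/\varepsilon$ with the following property. If $x_0,\dots,x_N\in X$ and $\|x_{k+1}-x_k\|\le\ell$ for all $k<N$, then $N$ has a divisor $L\le\varepsilon N$ such that*

$$\sum_{i=1}^{N/L-1}\|x_{(i+1)L}-2x_{iL}+x_{(i-1)L}\|\le\varepsilon N\ell. \tag{2.5}$$

*Proof.* Let $|\cdot|$ be a uniformly convex norm with $|x|\le\|x\|\le C|x|$. Put $\eta:=\varepsilon/(3C)$ and take $\delta$ from Lemma 2.2. Since $\Delta\ge0$, we have

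$$|a-b|\le\eta+2\Delta(a,b)/\delta\quad\text{whenever }|a|,|b|\le1.$$

Choose integers $M\ge2/\eta$ and $m\ge M/(\delta\eta)$, and put $N:=M^m$.

By scaling, we may assume that $\ell=1$. For $0\le j\le m$ and $1\le i\le N/M^j$, set

$$v_{j,i}:=M^{-j}\big(x_{iM^j}-x_{(i-1)M^j}\big),$$

and let $E_j$ be the average of $|v_{j,i}|^2$ over $i$. Every vector of level $j+1$ is the mean of a group of $M$ consecutive vectors of level $j$. Hence $1\ge E_0\ge\dots\ge E_m\ge0$, and there is $j<m$ with $E_j-E_{j+1}\le1/m$. Put $L:=M^j$ and $n:=N/L$. Then $L\le N/M\le\varepsilon N$.

Consider one of the $n/M$ groups of level $j$, say $a_1,\dots,a_M$, with mean $\bar a$, and put

$$D:=\frac1M\sum_{s=1}^M|a_s|^2-|\bar a|^2.$$

Replacing both $a_s$ and $a_{s+1}$ by their midpoint does not change the mean. By convexity of $|\cdot|^2$, it follows that $D\ge\frac2M\Delta(a_s,a_{s+1})$, and therefore

$$|a_{s+1}-a_s|\le\eta+MD/\delta.$$

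The average of $D$ over all groups is $E_j-E_{j+1}\le1/m$. So the consecutive pairs lying in one group contribute at most $n\big(\eta+M/(\delta m)\big)\le2n\eta$ to the sum $\sum_i|v_{j,i+1}-v_{j,i}|$. There are fewer than $n/M$ other consecutive pairs, and they contribute at most $2n/M\le n\eta$. The left side of (2.5) is thus at most $CL\cdot3n\eta=\varepsilon N$. □

We now fix notation for iterated limits. Let $\Omega$ be a set with an ultrafilter $\mathcal W$. A *family* on $\Omega$ is a map $\mathbf x:\Omega\to X$ such that

$$\|\mathbf x\|:=\lim_{\omega\to\mathcal W}\|\mathbf x(\omega)\|<\infty.$$

This is a seminorm, and points of $X$ are identified with constant families. The *radius* of $\mathbf x$ is

$$\rho(\mathbf x):=\inf_{v\in K}\|\mathbf x-v\|.$$

Clearly,

$$|\rho(\mathbf x)-\rho(\mathbf y)|\le\|\mathbf x-\mathbf y\|. \tag{2.6}$$

If $X$ is reflexive, the infimum is attained, and we call any minimizer a *center* of $\mathbf x$. A family $\mathbf x$ is *admissible* if it takes values in $K$ and $\lim_{\omega\to\mathcal W}\phi(\mathbf x(\omega))=0$.

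Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. We give $\Omega\times\mathbb N$ the ultrafilter consisting of the sets $A$ such that $\{n:\{\omega:(\omega,n)\in A\}\in\mathcal W\}\in\mathcal U$. The limit of a function $g:\Omega\times\mathbb N\to[0,\infty]$ along this ultrafilter is

$$\lim_{n\to\mathcal U}\ \lim_{\omega\to\mathcal W}g(\omega,n). \tag{2.7}$$

Thus *the limit in the old variable is taken first*. Repeating the construction gives an ultrafilter on each $\Omega\times\mathbb N^k$. A family on one of these sets is regarded as a family on all the later ones, independent of the added variables. This changes neither its seminorm nor its radius.

## 3. MAIN RESULTS

Let $T$ be as in Lemma 2.3, and let $u\in K$ and $\lambda\in(0,1)$. For $x\in K$ and $\alpha\in(0,1)$, choose once and for all a point

$$\Gamma_\alpha x\in R_\alpha\big(\lambda x+(1-\lambda)u\big)\quad\text{nearest to }x. \tag{3.1}$$

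Then $x_{k+1}=\Gamma_{\alpha_k}x_k$ is a step of the scheme (1.2). No continuity of $\Gamma_\alpha$ is required.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a superreflexive Banach space $X$, and let $T:K\to\mathcal K(X)$ be weakly inward and nonexpansive. Suppose that $T$ has a bounded approximate fixed point sequence $\{x_n\}$. Then $F(T)\neq\emptyset$, and*

$$\inf_{q\in F(T)}\liminf_{n\to\infty}\|x_n-q\|=\inf_{v\in K}\liminf_{n\to\infty}\|x_n-v\|. \tag{3.2}$$

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and a sequence $\{\beta_n\}\subset(0,1)$ with $\beta_n\to0$. We divide the proof into five steps. In the first three, $u$ and $\lambda$ are fixed.

**Step 1.** *If $\mathbf x$ is a family on $\Omega$ with values in $K$ and $\alpha\in(0,1)$ is fixed, then $\Gamma_\alpha\circ\mathbf x$ is a family on $\Omega$, and*

$$\rho(\Gamma_\alpha\circ\mathbf x)\le\lambda\rho(\mathbf x). \tag{3.3}$$

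Let $v\in K$ and $C:=R_\alpha(\lambda v+(1-\lambda)u)$. By Lemma 2.3(i) and (iii), the set $C$ is compact, and for each $\omega$ there is $c(\omega)\in C$ with

$$\|\Gamma_\alpha\mathbf x(\omega)-c(\omega)\|\le\lambda\|\mathbf x(\omega)-v\|.$$

By compactness, $c(\omega)$ converges in norm along $\mathcal W$ to some $c\in C\subset K$. Hence $\|\Gamma_\alpha\circ\mathbf x-c\|\le\lambda\|\mathbf x-v\|$. Taking the infimum over $v$ gives (3.3).

**Step 2.** Let $\mathbf x_0$ be an admissible family on $\Omega_0$. Put $\Omega_{k+1}:=\Omega_k\times\mathbb N$ and

$$\mathbf x_{k+1}(\omega,n):=\Gamma_{\beta_n}\mathbf x_k(\omega),\qquad\omega\in\Omega_k,\ n\in\mathbb N. \tag{3.4}$$

*Then each $\mathbf x_k$ is admissible, and*

$$\|\mathbf x_{k+1}-\mathbf x_k\|\le(1-\lambda)\|\mathbf x_k-u\|. \tag{3.5}$$

*Moreover, for all $k\ge0$, all $L\ge1$ and every family $\mathbf q$ on $\Omega_k$,*

$$\rho(\mathbf x_{k+L})\le\lambda^L\rho(\mathbf x_k)+2\|\mathbf x_{k+L}-\mathbf q\|. \tag{3.6}$$

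Indeed, Lemma 2.3(ii) and (iv) give, for $x\in K$,

$$\|\Gamma_\alpha x-x\|\le(1-\lambda)\|x-u\|+\frac{\phi(x)}{\alpha},$$

$$\phi(\Gamma_\alpha x)\le\frac{\alpha}{1-\alpha}\big(\|\Gamma_\alpha x-x\|+\|x-u\|\big).$$

Suppose that $\mathbf x_k$ is admissible, and take $x=\mathbf x_k(\omega)$ and $\alpha=\beta_n$. For fixed $n$, the term $\phi(\mathbf x_k(\omega))/\beta_n$ has limit zero in $\omega$. Therefore

$$\lim_\omega\|\mathbf x_{k+1}(\omega,n)-\mathbf x_k(\omega)\|\le(1-\lambda)\|\mathbf x_k-u\|,$$

$$\lim_\omega\phi(\mathbf x_{k+1}(\omega,n))\le\frac{2\beta_n}{1-\beta_n}\|\mathbf x_k-u\|.$$

Taking the limit in $n$, as in (2.7), we obtain (3.5) and the admissibility of $\mathbf x_{k+1}$.

To prove (3.6), fix $n_1,\dots,n_L\in\mathbb N$. The map

$$\omega\mapsto\mathbf x_{k+L}(\omega,n_1,\dots,n_L)=\Gamma_{\beta_{n_L}}\cdots\Gamma_{\beta_{n_1}}\mathbf x_k(\omega)$$

is a family on $\Omega_k$. By Step 1, its radius is at most $\lambda^L\rho(\mathbf x_k)$. Hence, by (2.6),

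$$\rho(\mathbf q)\le\lambda^L\rho(\mathbf x_k)+\lim_\omega\|\mathbf x_{k+L}(\omega,n_1,\dots,n_L)-\mathbf q(\omega)\|.$$

The left side does not depend on $n_1,\dots,n_L$. Taking the limits in $n_1,\dots,n_L$, in this order, we get

$$\rho(\mathbf q)\le\lambda^L\rho(\mathbf x_k)+\|\mathbf x_{k+L}-\mathbf q\|.$$

A second application of (2.6), now on $\Omega_{k+L}$, gives (3.6).

**Step 3.** *Let $\varepsilon\in(0,1)$, and let $N=N(\varepsilon)$ be given by Lemma 2.4. If $\|\mathbf x_k-u\|\le B$ for $0\le k<N$, then*

$$\|\mathbf x_N-\mathbf x_0\|\le N(1-\lambda)B,\qquad\rho(\mathbf x_N)\le\lambda^N\rho(\mathbf x_0)+4\varepsilon N(1-\lambda)B. \tag{3.7}$$

Put $\ell:=(1-\lambda)B$. By (3.5), we have $\|\mathbf x_{k+1}-\mathbf x_k\|\le\ell$ for $k<N$, which proves the first inequality.

Regard $\mathbf x_0,\dots,\mathbf x_N$ as families on $\Omega_N$. For each $\omega\in\Omega_N$, apply Lemma 2.4 to the points $\mathbf x_0(\omega),\dots,\mathbf x_N(\omega)$, with the bound

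$$\ell(\omega):=\max_{k<N}\|\mathbf x_{k+1}(\omega)-\mathbf x_k(\omega)\|.$$

There are only finitely many possible divisors, so a single divisor $L\le\varepsilon N$ works for all $\omega$ in some member of the ultrafilter. Since $\lim_\omega\ell(\omega)\le\ell$, we obtain

$$\sum_{i=1}^{N/L-1}\sigma_i\le\varepsilon N\ell,\qquad\text{where }\sigma_i:=\|\mathbf x_{(i+1)L}-2\mathbf x_{iL}+\mathbf x_{(i-1)L}\|.$$

For $1\le i<N/L$, the extrapolation $\mathbf q:=2\mathbf x_{iL}-\mathbf x_{(i-1)L}$ is a family on $\Omega_{iL}$. So (3.6) gives

$$\rho(\mathbf x_{(i+1)L})\le\lambda^L\rho(\mathbf x_{iL})+2\sigma_i.$$

For the first block we take $\mathbf q=\mathbf x_0$ in (3.6) and get $\rho(\mathbf x_L)\le\lambda^L\rho(\mathbf x_0)+2L\ell$. Combining these inequalities,

$$\rho(\mathbf x_N)\le\lambda^N\rho(\mathbf x_0)+2L\ell+2\sum_{i=1}^{N/L-1}\sigma_i\le\lambda^N\rho(\mathbf x_0)+4\varepsilon N\ell.$$

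**Step 4.** *If $\mathbf x$ is an admissible family, then $F(T)\ne\emptyset$ and*

$$\inf_{q\in F(T)}\|\mathbf x-q\|=\rho(\mathbf x). \tag{3.8}$$

Put $\kappa(s):=e^{-s}+4s^2e^s$. Since $\kappa(s)=1-s+O(s^2)$ as $s\to0$, we may fix $s\in(0,1)$, as small as we wish, with $\kappa:=\kappa(s)<1$. Let $N:=N(s)$ and $\lambda:=1-s/N$.

Given an admissible family $\mathbf y$, let $u$ be a center of $\mathbf y$, and run (3.4) from $\mathbf x_0:=\mathbf y$. By (3.5),

$$\|\mathbf x_k-u\|\le(1+s/N)^k\rho(\mathbf y)\le e^s\rho(\mathbf y),\qquad0\le k\le N.$$

Apply Step 3 with $\varepsilon=s$ and $B=e^s\rho(\mathbf y)$. Since $\lambda^N\le e^{-s}$, the admissible family $\mathbf y':=\mathbf x_N$ satisfies

$$\|\mathbf y'-\mathbf y\|\le se^s\rho(\mathbf y),\qquad\rho(\mathbf y')\le\kappa\rho(\mathbf y).$$

Starting from $\mathbf y_0:=\mathbf x$ and repeating this construction, we obtain admissible families $\mathbf y_j$ such that

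$$\rho(\mathbf y_j)\le\kappa^j\rho(\mathbf x),\qquad\|\mathbf y_{j+1}-\mathbf y_j\|\le se^s\kappa^j\rho(\mathbf x).$$

Let $u_j\in K$ be a center of $\mathbf y_j$. Then

$$\|u_{j+1}-u_j\|\le\rho(\mathbf y_{j+1})+\|\mathbf y_{j+1}-\mathbf y_j\|+\rho(\mathbf y_j)\le(2+se^s)\kappa^j\rho(\mathbf x).$$

Hence $\{u_j\}$ converges in norm to some $q\in K$. Since $\phi$ is $2$-Lipschitz and $\mathbf y_j$ is admissible, we have $\phi(u_j)\le2\rho(\mathbf y_j)\to0$. Thus $q\in F(T)$. Finally,

$$\|\mathbf x-q\|=\lim_{j\to\infty}\|\mathbf x-u_j\|\le\sum_{j\ge0}\|\mathbf y_{j+1}-\mathbf y_j\|\le\frac{se^s}{1-\kappa(s)}\,\rho(\mathbf x).$$

The last fraction tends to $1$ as $s\to0$. This proves the inequality "$\le$" in (3.8). The opposite inequality holds because $F(T)\subset K$.

**Step 5.** Let $v\in K$. Choose a free ultrafilter on $\mathbb N$ along which $\|x_n-v\|$ tends to $\liminf_n\|x_n-v\|$. With this ultrafilter, $\mathbf x(n):=x_n$ is an admissible family. By Step 4, $F(T)\neq\emptyset$ and

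$$\inf_{q\in F(T)}\liminf_{n\to\infty}\|x_n-q\|\le\inf_{q\in F(T)}\|\mathbf x-q\|=\rho(\mathbf x)\le\liminf_{n\to\infty}\|x_n-v\|.$$

Taking the infimum over $v$ gives one inequality in (3.2), and the other is trivial. □

**Corollary 3.2.** *Let $K$ be a nonempty bounded closed convex subset of a superreflexive Banach space $X$. Then every weakly inward nonexpansive mapping $T:K\to\mathcal K(X)$ has a fixed point. In particular, so does every nonexpansive mapping $T:K\to\mathcal K(K)$.*

*Proof.* Fix $u\in K$ and choose $x_n\in R_{1/(n+1)}u$ for $n\ge1$. By Lemma 2.3(iv), $\phi(x_n)\le(\operatorname{diam}K)/n$. Now apply Theorem 3.1. □

The proof also shows that the scheme (1.2) approximates a fixed point in norm, in a number of steps that does not depend on the mapping.

**Theorem 3.3.** *Let $X$ be superreflexive and let $\varepsilon\in(0,1)$. There exist $m\in\mathbb N$ and $\lambda\in(0,1)$, depending only on $X$ and $\varepsilon$, with the following property. Let $K$ and $T$ be as in Corollary 3.2, let $u,x_0\in K$, let $\Gamma_\alpha$ be given by (3.1), and let $\{\beta_n\}\subset(0,1)$ tend to $0$. Then there are $q\in F(T)$ and an infinite set $M\subset\mathbb N$ such that*

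$$\|\Gamma_{\beta_{n_m}}\cdots\Gamma_{\beta_{n_1}}x_0-q\|\le\varepsilon\operatorname{diam}K \tag{3.9}$$

*whenever $n_1>n_2>\dots>n_m$ belong to $M$.*

*Proof.* Put $s:=\log(4/\varepsilon)$, $\varepsilon':=\varepsilon/(16s)$ and $N:=N(\varepsilon')$, so that $N>s$. Let $\lambda:=1-s/N$ and $m:=N+1$. We may assume that $D:=\operatorname{diam}K>0$.

By Lemma 2.3(iv), $\mathbf x_0(n):=\Gamma_{\beta_n}x_0$ is an admissible family on $(\mathbb N,\mathcal U)$. Define $\mathbf x_k$ by (3.4). Then (3.7), with $B=D$, gives

$$\rho(\mathbf x_N)\le e^{-s}D+4\varepsilon'sD=\varepsilon D/2.$$

By (3.8), there is $q\in F(T)$ with $\|\mathbf x_N-q\|<\varepsilon D$.

Let $g_0(n_1,\dots,n_m)$ be the left side of (3.9). For $1\le j\le m$, put

$$g_j(n_{j+1},\dots,n_m):=\lim_{n\to\mathcal U}g_{j-1}(n,n_{j+1},\dots,n_m).$$

Then $g_m=\|\mathbf x_N-q\|<\varepsilon D$. We choose the elements of $M$ in increasing order, so that every $g_j$ is less than $\varepsilon D$ on every decreasing tuple of chosen elements. A new element can occur only as the first entry of such a tuple. It therefore only has to lie in finitely many members of $\mathcal U$, and the choice is always possible. The case $j=0$ is (3.9). □

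Theorem 3.3 gives no rule for finding the set $M$.

**Remark 3.4.** In a Hilbert space, (3.2) implies the demiclosedness principle for compact values. Indeed, if $x_n\rightharpoonup x$, then

$$\liminf_n\|x_n-v\|^2=\liminf_n\|x_n-x\|^2+\|x-v\|^2,\quad\forall v\in X,$$

so (3.2) gives $d(x,F(T))=0$. After a renorming, demiclosedness may fail although (3.2) still holds. On $\mathbb R\times\ell^2$ with the norm $\max\{|t|,\|z\|\}$, the mapping $(t,z)\mapsto(\|z\|,z)$ is nonexpansive. It fixes every point $(1,e_n)$, where $\{e_n\}$ is the standard basis, but it does not fix their weak limit $(1,0)$.

**Remark 3.5.** The identity (3.2) fails for bounded closed convex values, even in a Hilbert space. Let $B$ be the closed unit ball of $\ell^2$, let $K:=[0,1]\times B\subset\mathbb R\oplus_2\ell^2$, and put

$$T(t,z):=\{\|z\|\}\times B.$$

Then $T$ is nonexpansive and $F(T)=\{(\|z\|,z):z\in B\}$. For $x_n=(1,e_n)$, the right side of (3.2) equals $1$, while the left side equals $\sqrt{3/2}$. Since $x_n\in F(T)$ and $x_n\rightharpoonup(1,0)\notin F(T)$, the demiclosedness principle quoted as Lemma 2.2 in [22] is not valid for all bounded closed convex values. It is valid for compact values.

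## 4. THE APPLICATION

In [22], the existence of a common solution of two problems is a hypothesis. We now give a condition that guarantees it. Throughout this section, $K$ is a nonempty bounded closed convex subset of a superreflexive Banach space $X$.

**Problem 4.1.** Given a nonexpansive mapping $f:K\to K$, find $x\in K$ such that $x=fx$.

**Problem 4.2.** Given a nonexpansive mapping $T:K\to\mathcal{KC}(K)$, find $x\in K$ such that $x\in Tx$.

The argument for the following lemma is due to Bruck [3].

**Lemma 4.3.** *There is a nonexpansive retraction $P$ of $K$ onto $F(f)$ such that $P(C)\subset C$ for every closed convex set $C\subset K$ with $f(C)\subset C$.*

*Proof.* Let $\mathcal N$ be the set of all nonexpansive mappings $g:K\to K$ that leave every such set $C$ invariant. It is convex, closed under composition, and compact in the topology of pointwise weak convergence. It contains $f$, and each of its members fixes every point of $F(f)$.

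By Zorn's lemma, there is a minimal nonempty closed set $\mathcal L\subset\mathcal N$ with $\mathcal N\circ\mathcal L\subset\mathcal L$. For each $h\in\mathcal L$, the map $g\mapsto g\circ h$ is continuous, so minimality gives $\mathcal N\circ h=\mathcal L$.

Fix $P\in\mathcal L$, and let $x\in K$. The set $\{g(Px):g\in\mathcal N\}$ is weakly compact, convex and invariant under $f$. By Corollary 3.2, there is $g\in\mathcal N$ with $g(Px)\in F(f)$. Since $g\circ P\in\mathcal L$, we can write $P=g'\circ g\circ P$ with $g'\in\mathcal N$. Hence $Px=g'(g(Px))=g(Px)\in F(f)$. □

For commuting pairs in uniformly convex spaces, the next theorem is due to Dhompongsa, Kaewcharoen and Kaewkhao [4].

**Theorem 4.4.** *Let $K$, $f$ and $T$ be as above, and suppose that $f(Tx)\subset Tx$ for every $x\in F(f)$. Then Problems 4.1 and 4.2 have a common solution. In particular, this is so if $f$ and $T$ commute, in the sense that $f(Tx)\subset T(fx)$ for all $x\in K$.*

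*Proof.* Let $P$ be given by Lemma 4.3, and put $Sx:=P(T(Px))$. The values of $S$ are compact, though not necessarily convex, and $S:K\to\mathcal K(K)$ is nonexpansive. By Corollary 3.2, there is $x\in K$ with $x\in Sx$. Since $Sx\subset F(f)$, we have $fx=x$ and $Px=x$. The closed convex set $Tx$ is invariant under $f$, hence under $P$. Therefore $x\in P(Tx)\subset Tx$. □

**Remark 4.5.** Suppose in addition that $X$ is smooth, with duality mapping $j$, and that $Q$ is a sunny nonexpansive retraction of $X$ onto $K$. Let $A:K\to X$ be such that $I-\theta A$ is nonexpansive for some $\theta>0$, and put $f:=Q(I-\theta A)$. By [1], $F(f)$ is the set of all $x\in K$ such that

$$\langle Ax,j(y-x)\rangle\ge0,\quad\forall y\in K.$$

If $f$ and $T$ commute, Theorem 4.4 therefore gives a solution of this variational inequality that is also a fixed point of $T$.
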